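# Sample reuse cannot improve the $\epsilon^{-3}$ exponent of stochastic nonconvex optimization in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed gradient-free methods evaluate every sampled loss at many points, so in principle they can learn the whole loss function from one sample. Lower bounds that allow only a few queries per sample do not limit the amount of data such methods need. This paper determines the dimension-free sample complexity of finding stationary points, up to logarithmic factors, when access to the samples is unrestricted. We prove that, in a sufficiently large dimension depending on $\epsilon$, every estimator needs $\epsilon^{-3}/\mathrm{polylog}(1/\epsilon)$ samples to reach Frank-Wolfe gap $\epsilon$ on the Euclidean unit ball, or gradient norm $\epsilon$ without constraints. The bound holds even if every sampled loss is 1-Lipschitz and 1-smooth, and if function evaluations, communication and computation are free. The best lower bound we know of in this model was $\Omega(\epsilon^{-2})$. A zeroth-order Frank-Wolfe method with recursive momentum attains $\mathcal O(\epsilon^{-3})$ samples on any connected network of at most $1/\epsilon$ agents.

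**Keywords:** Sample complexity, Zeroth-order optimization, Projection-free method, Nonconvex optimization, Distributed optimization

## 1 Introduction

In distributed stochastic optimization, a network of agents minimizes an expected loss from random samples. When gradients are unavailable and projections are costly, the agents can combine finite differences with the Frank-Wolfe (FW) method. Hou, Zeng and Chen [12] designed such an algorithm with the aim of using little data. Each agent draws one sample per iteration and evaluates it at $4n$ points, where $n$ is the dimension. Their guarantees require $\mathcal O(\epsilon^{-2})$ iterations for convex losses and $2^{\mathcal O(1/\epsilon)}$ for nonconvex losses.

The oracle in [12] returns the value of a given sample at any given point. An agent may therefore keep its samples and study them as closely as it wishes. This raises a statistical question: how many samples does a nonconvex problem require when they can be reused without limit?

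Variance reduction gives the upper bound $\mathcal O(\epsilon^{-3})$, both without constraints [5, 8] and for FW methods [13, 20]. Arjevani et al. [1] proved a matching bound on oracle calls under mean-squared smoothness, using the chain construction of [3]. Chen et al. [4] use a chain to treat second-order stationarity with reusable samples. Such constructions hide information in places that the algorithm has not yet queried, and nothing stays hidden in this way once a whole loss function is known. A recent analysis of minibatch proximal steps likewise claims optimality of $\epsilon^{-3}$ only within an oracle model [15].

For unrestricted access, Foster et al. [10] proved an $\Omega(\epsilon^{-2})$ bound and showed that it is nearly attained on convex problems. Uniform convergence gives $\widetilde{\mathcal O}(n\epsilon^{-2})$ for nonconvex problems [17]. Uniform convergence can fail in high dimension even for learnable convex problems [9], so its failure does not imply a lower bound. To our knowledge, the dimension-free exponent was known only to lie between 2 and 3. Table 1 summarizes these results.

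**Table 1** Samples needed to find an $\epsilon$-stationary point of a nonconvex expected loss

| Reference | Access to one sample | Bound |
|---|---|---|
| [12] | $4n$ values | $2^{\mathcal O(1/\epsilon)}$ |
| [8, 13, 20] | two gradients, or $\mathcal O(n)$ values | $\mathcal O(\epsilon^{-3})$ |
| [1] | few gradients, relative to $n$ | $\Omega(\epsilon^{-3})$ |
| [17] | whole function | $\widetilde{\mathcal O}(n\epsilon^{-2})$ |
| [10] | whole function | $\Omega(\epsilon^{-2})$ |
| This paper, for large $n$ | whole function | $\widetilde\Omega(\epsilon^{-3})$ |

The contributions are as follows.

- We prove that the dimension-free exponent is 3. The lower bound applies to every estimator and holds under the assumptions of [12], including smoothness of each individual loss.
- We identify a reason why reuse fails. In our instance, the samples used to solve one hidden equation become uninformative about all later equations.
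- We turn this statistical obstruction into a smooth objective in which every approximate stationary point, including every saddle, solves all the hidden equations.

Several ingredients come from earlier work. Identity (14) is a Gaussian form of the fingerprinting argument used in privacy and adaptive data analysis [2, 19]. Elder [7] studied adaptive data analysis with a public prior, which is also our situation. Our tests are the typical-subspace projectors of quantum information theory [18]. Placing a hard search problem in a tube inside a simple background goes back to [11, 14].

Section 2 states the problem and the algorithm. Section 3 builds the hard instance and gives the main results. Section 4 concludes, and the Appendix contains the proofs.

**Notations** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The $j$th derivative is $D^j$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ are universal. We fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta=1$ on $[2,\infty)$, and $\theta'>0$ on $(1,2)$.

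## 2 Problem statement and algorithm design

### 2.1 Problem statement

A network of $N$ agents considers

$$\min_{x\in\mathcal X}h(x),\qquad h(x):=\frac1N\sum_{i=1}^N\mathbb E\,h_i(x,\xi^i). \tag{1}$$

Agent $i$ draws independent samples $\xi^i$ and may evaluate $h_i(\cdot,\xi^i)$ anywhere. Stationarity is measured by the FW gap

$$\operatorname{gap}(x):=\max_{y\in\mathcal X}\langle\nabla h(x),x-y\rangle .$$

For the lower bound, all agents have the same loss $h(\cdot,\xi)$ and the same distribution. An *$m$-sample estimator* is any measurable, possibly randomized, map from $m$ independent functions $h(\cdot,\xi_1),\dots,h(\cdot,\xi_m)$ to a point $\hat x\in\mathbb R^n$. Every distributed algorithm that draws at most $m$ samples in total defines such an estimator, whatever values or derivatives it queries.

### 2.2 Algorithm design

For the upper bound we use the coordinate-wise estimator

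$$\hat\nabla h_i(x,\xi):=\sum_{j=1}^n\frac{h_i(x+\rho e_j,\xi)-h_i(x-\rho e_j,\xi)}{2\rho}\,e_j .$$

**Algorithm 1**

**Input:** a common $x_1\in\mathcal X$, a step size $\gamma\in(0,1)$, a radius $\rho>0$ and a horizon $K$.

For $k=1,\dots,K$:

1. Agent $i$ draws one sample $\xi_k^i$. It sets $g_1^i=\hat\nabla h_i(x_1,\xi_1^i)$ if $k=1$, and otherwise
$$g_k^i=\hat\nabla h_i(x_k,\xi_k^i)+(1-\gamma)\big(g_{k-1}^i-\hat\nabla h_i(x_{k-1},\xi_k^i)\big).$$
2. The agents compute $\bar g_k=\frac1N\sum_i g_k^i$ along a spanning tree.
3. The root broadcasts $y_k\in\operatorname{argmin}_{y\in\mathcal X}\langle\bar g_k,y\rangle$, and all agents set $x_{k+1}=x_k+\gamma(y_k-x_k)$.

**Output:** a uniformly random point among $x_1,\dots,x_K$.

**Remark 1** Algorithm 1 is the method of [12] with constant steps and exact averaging. Its analysis is standard [5, 13, 20]. We include it to show that the lower bound is attained in the zeroth-order, projection-free model.

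## 3 Assumptions and complexity analysis

### 3.1 Assumptions and facts

**Assumption 1** The network is connected.

**Assumption 2** $\mathcal X$ is the Euclidean unit ball of $\mathbb R^n$.

**Assumption 3** For every $i$ and $\xi$, the function $h_i(\cdot,\xi)$ is 1-Lipschitz and 1-smooth on $\mathbb R^n$, and $h_i(0,\xi)-\inf h_i(\cdot,\xi)\le1$.

**Fact 1** (see [6]) *Let $k\ge d$. With probability at least $1-2e^{-ks^2/2}$, all singular values of a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries are within $\sqrt{d/k}+s$ of 1.*

**Fact 2** (see [16]) *Let $a$ be bounded and 1-Lipschitz on $\mathbb R^n$, and let $s>0$. Then*

$$a^s(x):=\sup_y\inf_{y'}\Big[a(y')+\frac{\|y-y'\|^2}{4s}-\frac{\|x-y\|^2}{2s}\Big]$$

*is 1-Lipschitz and $(1/s)$-smooth, and $a-s\le a^s\le a$.*

**Fact 3** *Let $\phi(a,\Sigma)\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(a,\Sigma)$.*

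*(a) $\|\phi(a,\Sigma)-\phi(a',\Sigma')\|\ge c\min\{1,\|\Sigma^{-1/2}(a-a')\|\}$.*

*(b) For symmetric $F$, the map $(b,F)\mapsto\phi(a+\Sigma^{1/2}b,\Sigma^{1/2}(I+F)\Sigma^{1/2})$ has derivatives of orders up to three bounded by $C$ on $\|b\|,\|F\|_F\le1/10$. Here $F$ is measured in the Frobenius norm.*

*Proof* Affine changes of variables act unitarily on $L^2$, so take $a=0$ and $\Sigma=I$. The left side of (a) is at least the total variation distance. Testing the half-space $\{y:\langle y-a',a'\rangle\ge0\}$ proves (a).

For (b), extend the map holomorphically to complex $b,F$ of norm at most $1/5$. Gaussian integration gives

$$\|\phi(b,I+F)\|^2=\frac{|\det(I+F)|^{1/2}}{\det(I+\operatorname{Re}F)^{1/2}}\exp\Big(\tfrac12(\operatorname{Im}b)^{\mathsf T}(I+\operatorname{Re}F)^{-1}\operatorname{Im}b\Big).$$

This is $\mathcal O(1)$ because $\log\det(I+F)=\operatorname{tr}F+\mathcal O(\|F\|_F^2)$ and the traces cancel. Cauchy's estimates and polarization finish the proof. □

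### 3.2 Construction of the hard instance

Let $T$ be a sufficiently large integer, and let $o(1)$ refer to $T\to\infty$. Table 2 lists the parameters. We write $A\lesssim A'$ for $A\le J^CA'$, so this symbol hides powers of $\log T$.

**Table 2** Parameters of the construction

| Symbol | Value |
|---|---|
| $\eta,\ \iota$ | $T^{-4},\ e^{-T^3}$ |
| $R,\ \Lambda,\ \lambda_t$ | $T^{16},\ T^{21},\ \Lambda^{-t}$ |
| $P$ | $(T+1)\ln\Lambda$ |
| $J,\ \alpha$ | $\lceil\log_2P\rceil,\ 2^{-J}$ |

**Step 1: hidden equations.** Define Euclidean spaces by $\mathcal H_1=\mathbb R$ and

$$k_t=K_0\dim\mathcal H_t,\qquad\mathcal H_{t+1}=(\mathcal H_t\oplus\mathbb R^{k_t})^{\otimes2R}.$$

The integer $K_0$ is sufficiently large in terms of $T$. The phrase *with high probability* means with probability at least $1-e^{-T}$. Each such claim below follows by taking $K_0$ large.

For $w=(w_1,\dots,w_T)$ with $w_t\in\mathbb R^{k_t}$, set $\Psi_1=1$ and

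$$\tau_t=\Big(1-\theta\Big(\frac{\|w_t\|}{\lambda_t}-2\Big)\Big)\frac{w_t}{\lambda_t},\qquad
\Phi_t=\frac{(\Psi_t,\tau_t)}{\sqrt{1+\|\tau_t\|^2}},\qquad\Psi_{t+1}=\Phi_t^{\otimes2R}. \tag{2}$$

Thus $\|\tau_t\|\le4$, and $\Psi_t\in\mathcal H_t$ is a unit vector that depends only on $w_1,\dots,w_{t-1}$. For matrices $Y_t:\mathcal H_t\to\mathbb R^{k_t}$, define

$$s_t(w;Y)=\langle Y_t\Psi_t,\tau_t\rangle,\qquad r_t(w;Y)=\lambda_t\big(s_t(w;Y)-1\big).$$

The hidden parameter is $M=(M_t)_{t\le T}$, with independent $\mathcal N(0,1/k_t)$ entries. Call $M$ *good* if all singular values of all $M_t$ lie in $[0.9,1.1]$. By Fact 1, this holds with high probability. Call $w$ a *solution* if

$$|s_t(w;M)-1|\le\eta\quad\text{for all }t\le T. \tag{3}$$

For a symmetric operator $O$, average its $R$ copies acting on the factors of an $R$-fold tensor power. Let $\Pi[O]$ be the spectral projector of this average for the interval $[-\eta,\eta]$.

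A *sample* is a tuple $Y=(Y_t)_{t\le T}$ generated by $\Pi_1=I$ and

$$Y_t=(M_t+Z_t/\alpha)\Pi_t,\qquad\Pi_{t+1}=\Pi[O_t']\otimes\Pi[O_t'']. \tag{4}$$

Here $Z_t$ has fresh independent $\mathcal N(0,1/k_t)$ entries. The operators $O_t',O_t''$ on $\mathcal H_t\oplus\mathbb R^{k_t}$ have the quadratic forms

$$(a,b)\mapsto\langle Y_ta,b\rangle-\|a\|^2,\qquad(a,b)\mapsto\|(I-\Pi_t)a\|^2 .$$

In particular, $\Pi_{t+1}$ is a function of $Y_1,\dots,Y_t$. The next lemma shows that a sample remains informative at $w$ only while $w$ satisfies that sample's own equations.

**Lemma 1** *Suppose $\|Y_t\|\le T^2$, and let $\Delta_t=\max\{|s_t(w;Y)-1|,\|(I-\Pi_t)\Psi_t\|^2\}$. Then, for every $w$,*

$$\Delta_t\le\eta/2\ \Rightarrow\ \|(I-\Pi_{t+1})\Psi_{t+1}\|\le\iota,\qquad
\Delta_t\ge34\eta\ \Rightarrow\ \|\Pi_{t+1}\Psi_{t+1}\|\le\iota .$$

To satisfy one true equation, an estimator must violate the equations of $\Omega(\alpha^{-2})$ samples. This gives the statistical core of the argument.

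**Lemma 2** *Let $w$ be any randomized function of $m\le T^3$ samples. With high probability over $M$, the samples and the randomization, $w$ is not a solution.*

Both lemmas are proved in Appendix A.1.

**Step 2: a landscape.** We add a scalar $p$ that sets the accuracy $e^{-p}$ at which the equations are checked. Let $\beta$ be the convolution of $s\mapsto(s_+)^2$ with a fixed smooth probability density rescaled to $[1/T,2/T]$. For a large constant $B\ge1$ and a small constant $c_1$, chosen in Appendix A.2, put

$$E_q(w;Y)=\sum_{t=1}^T\Big[\theta(e^q\lambda_t/c_1)^2e^{2q}r_t(w;Y)^2+B\beta\big(e^q(\|w_t\|-2\lambda_t)\big)\Big],$$

$$S_q=1-2\theta\big(\theta(q)E_q+2\theta(q-P)\big),\qquad V(p,w;Y)=-\|w\|^2+\int_0^pS_q\,dq. \tag{5}$$

Equation $t$ is *on* at level $q$ if $e^q\lambda_t>c_1$. Write $g=e^{-p}\nabla_wV$. Before the final levels, $V$ increases in $p$ where $w$ is accurate enough and decreases where it is not. On the boundary between these regions, $g$ is large.

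**Lemma 3** *Let $M$ be good, $-3\le p\le P+5$ and $\|w\|\le4$. If $w$ is not a solution, then $V(\cdot\,;M)$ satisfies $|\partial_pV|+\|g\|\ge c$.*

The proof is in Appendix A.2.

**Step 3: auxiliary directions.** A sampled landscape varies up to $1/\alpha$ times faster than the true one, but only in directions that depend on its noise. We therefore make most directions long, and add variables that keep the direction of $g$ short.

Let $u=(u_0,\dots,u_J)$, where each $u_j$ has the dimension of $w$. Put $v_j=2^ju_j$ and $z=(p,w,u)$, and define

$$U(z;Y)=V(p,w;Y)+J^{-4}\sum_{j=0}^J\Big(\langle g(p,w;Y),u_j\rangle-\tfrac12\|u_j\|^2\Big), \tag{6}$$

$$\Omega=\{z:-3\le p\le P+5,\ \|w\|\le4,\ \|u\|\le4J\}.$$

The length of a direction $\dot z$ at $z$ is given by

$$\Sigma_j=I+\sum_{i\le j}v_iv_i^{\mathsf T},\qquad\Gamma_p=e^{-2p}\big(e^{-2p}I+\alpha^2\Sigma_J\big),$$

$$|\dot z|_z^2=\dot p^2+\dot w^{\mathsf T}\Gamma_p^{-1}\dot w+\sum_j\dot v_j^{\mathsf T}\Sigma_j^{-1}\dot v_j. \tag{7}$$

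We use $|DF|_z$ for the dual norm of a derivative. On $\Omega$,

$$e^p\|\dot w\|+\|\dot u\|\le CJ|\dot z|_z. \tag{8}$$

The *chart at $z_0$* is the ball $\{z:|z-z_0|_{z_0}\le J^{-2}\}$. Derivatives on it are measured in the fixed Euclidean norm $|\cdot|_{z_0}$.

**Lemma 4** *Let $M$ be good and $z\in\Omega$. Then $|U(z;M)|\le2P$ and $|DU(\cdot\,;M)|_z\lesssim1$. If $w$ is not a solution, then $|DU(\cdot\,;M)|_z\ge J^{-6}$.*

**Lemma 5** *Fix a good $M$ and $z_0\in\Omega$. With high probability over one sample $Y$:*

*(a) $U(\cdot\,;Y)/P$ and its first two derivatives are $\lesssim1$ in norm on the chart at $z_0$;*

*(b) $|U(z_0;Y)-U(z_0;M)|\le e^{-T}$.*

*Part (a) also holds for $Y=M$.*

The proofs are in Appendix A.3.

**Step 4: embedding in a ball.** Write $\operatorname{sat}(a)=a/\sqrt{1+\|a\|^2}$, and set

$$\varrho_1=\theta(p)(1+p/P),\qquad\varrho_2=\theta(\|v\|)\ln(2+\|v\|^2),$$

$$\nu(z)=\operatorname{sat}(p)^2+\|w\|^2+\|\operatorname{sat}(v)\|^2+\varrho_1^2+(J+1)\varrho_2^2 .$$

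**Lemma 6** *There are an integer $n$ and a $C^3$ map $X$ into $\mathbb R^n$, both depending only on $T$, with the following properties.*

*(a) The first three derivatives of $X$ are $\lesssim1$ on every chart centered in $\Omega$. Also $X(0)=0$, and $\|X\|\le J^2/2$ on $\Omega$.*

*(b) $\|X(z)-X(z')\|\gtrsim\min\{1,|z'-z|_z\}$ for $z,z'\in\Omega$.*

*(c) $|D(\|X\|^2-\nu)|_z\le e^{-T}$ on $\Omega$.*

*(d) Where $p<1$ and $\|v\|<1$, the map $X$ parametrizes an open subset of a linear subspace.*

The proof is in Appendix A.4. Define the cutoff

$$\chi(z)=\big(1-\theta(-p)\big)\big(1-\theta(p-P-1)\big)\big(1-\theta(\|w\|-1)\big)\big(1-\theta(\|u\|/J)\big).$$

Let $\delta=J^{-C_1}$ for a large constant $C_1$, and let $\mathcal T$ be the open $2\delta$-neighborhood of $X(\operatorname{supp}\chi)$. Appendix A.5 shows that each $x\in\mathcal T$ has a unique nearest point $X(z(x))$ in $X(\Omega)$. Let $d(x)$ be its distance from $x$, and put

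$$\psi_1=1-\theta(1+d^2/\delta^2),\qquad\psi_2=1-\theta(16d^2/\delta^2).$$

Evaluating $\chi$ and $U$ at $z(x)$, define on $\mathcal T$

$$W(x;Y)=\frac{\chi\psi_2U(z(x);Y)}P,\qquad
f(x;Y)=\frac{\|x\|^2}2-\chi\Big[\psi_1+\psi_2\Big(\frac{\|x\|^2}2+2\Big)\Big]-W(x;Y). \tag{9}$$

Outside $\mathcal T$, set $W=0$ and $f=\|x\|^2/2$. The correction terms in (9) have compact support in $\mathcal T$.

**Lemma 7** *Let $M$ be good. Then $\|\nabla f(x;M)\|\gtrsim1/P$, unless $x\in\mathcal T$ and the $w$-component of $z(x)$ is a solution.*

The proof is in Appendix A.5.

### 3.3 Complexity analysis

**Theorem 1** (*Lower bound*) *There are universal constants $C,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there is a dimension $n$ with the following property. For every $m$-sample estimator with*

$$m\le\frac{\epsilon^{-3}}{\ln^C(1/\epsilon)}, \tag{10}$$

*there is a distribution of losses on $\mathbb R^n$ satisfying Assumption 3 such that, with probability at least $0.9$,*

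$$\|\nabla h(\hat x)\|>2\epsilon. \tag{11}$$

*Under Assumption 2, this instance also satisfies $\operatorname{gap}(x)\ge\|\nabla h(x)\|/2$ on $\mathcal X$. Hence an estimator with values in $\mathcal X$ has $\operatorname{gap}(\hat x)>\epsilon$ with probability at least $0.9$.*

The proof is in Appendix A.6.

**Theorem 2** (*Upper bound*) *Let Assumptions 1–3 hold and $0<\epsilon\le1$. Choose*

$$\gamma=\min\{\epsilon/8,\ N\epsilon^2/576\},\qquad K=\lceil16/(\gamma\epsilon)\rceil,\qquad\rho=\gamma\epsilon/(16\sqrt n). \tag{12}$$

*Then the output of Algorithm 1 satisfies $\mathbb E\operatorname{gap}(\hat x)\le\epsilon$, and the total number of samples is*

$$NK=\mathcal O(\epsilon^{-3}+N\epsilon^{-2}). \tag{13}$$

The proof is in Appendix A.7.

**Remark 2** For $N\le1/\epsilon$, the two theorems give the dimension-free sample complexity $\widetilde\Theta(\epsilon^{-3})$. Without constraints, the same conclusion follows from Theorem 1 and [8]. In the worst case, discarding each sample after one iteration therefore loses only logarithmic factors against any use of the full data set.

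**Remark 3** The dimension in Theorem 1 is extremely large, and we have not tried to reduce it. Some growth with $1/\epsilon$ is necessary, because $\widetilde{\mathcal O}(n\epsilon^{-2})$ samples suffice by uniform convergence. The theorem makes no claim for fixed $n$.

## 4 Conclusions

We showed that finding a stationary point of a smooth, Lipschitz, nonconvex expected loss requires $\widetilde\Omega(\epsilon^{-3})$ samples in sufficiently high dimension, however the samples are processed. Recursive momentum thus has the optimal dimension-free sample exponent, also in its gradient-free and projection-free form. It remains open whether the logarithmic factors are needed, and whether the bound holds in dimension polynomial in $1/\epsilon$.

## Appendix

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1* Let $O$ be $O_t'$ or $O_t''$, so $\|O\|\le T^2$. Expand $\Phi_t$ in an eigenbasis of $O$. Then $\|\Pi[O]\Phi_t^{\otimes R}\|^2$ is the probability that an average of $R$ independent variables lies in $[-\eta,\eta]$. These variables take values in $[-T^2,T^2]$ and have mean $\langle\Phi_t,O\Phi_t\rangle$. The two means are

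$$\frac{s_t(w;Y)-1}{1+\|\tau_t\|^2}\quad\text{and}\quad\frac{\|(I-\Pi_t)\Psi_t\|^2}{1+\|\tau_t\|^2},$$

and the denominator lies in $[1,17]$. By Hoeffding's inequality, a deviation of $\eta/2$ has probability at most $2e^{-T^4/8}\le\iota^2/2$. Both implications follow. □

*Proof of Lemma 2* Index the samples by $i$. Given the data of the stages before $t$, the projectors $\Pi_t^i$ are fixed, while $M_t$ and the $Z_t^i$ are fresh. Put $A_t=I+\alpha^2\sum_i\Pi_t^i$.

After observing $(Y_t^i)_i$, Gaussian regression shows that $M_t$ has mean $\hat M_t=\alpha^2(\sum_iY_t^i)A_t^{-1}$ and independent Gaussian rows of covariance $A_t^{-1}/k_t$. Later data are functions of these observations and independent variables, so they leave this conditional law unchanged.

By (4), $(M_t-\hat M_t)A_t=M_t-\alpha\sum_iZ_t^i\Pi_t^i$. Writing $a_t^i=\langle Z_t^i\Pi_t^i\Psi_t,\tau_t\rangle$, we obtain

$$s_t(w;M)-\alpha\sum_ia_t^i=\langle(M_t-\hat M_t)A_t\Psi_t,\tau_t\rangle. \tag{14}$$

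Given all the data and the randomization, $w$ is fixed. The right side of (14) is then a centered Gaussian with variance at most $16(1+m)/k_t$. By this and Fact 1, the following hold for all $t$ with high probability:

$$\Big|s_t(w;M)-\alpha\sum_ia_t^i\Big|\le\tfrac14,\qquad\|M_t\|\le2,\qquad\big\|[Z_t^1\ \cdots\ Z_t^m]\big\|\le2. \tag{15}$$

Assume (15), which implies $\|Y_t^i\|\le T^2$, and suppose that $w$ is a solution. Let $\mathcal A_t=\{i:\|\Pi_t^i\Psi_t\|>\iota\}$. If $i\in\mathcal A_{t+1}$, Lemma 1 gives $\Delta_t<34\eta$ for that sample. Hence $i\in\mathcal A_t$, and

$$|a_t^i|=\alpha\,\big|s_t(w;Y^i)-\langle M_t\Pi_t^i\Psi_t,\tau_t\rangle\big|\le C\alpha\sqrt\eta .$$

If $i\notin\mathcal A_t$, then $|a_t^i|\le8\iota$. These two groups contribute at most $Cm\alpha^2\sqrt\eta+8m\alpha\iota=o(1)$ to $\alpha\sum_ia_t^i$. For the remaining set $\mathcal D_t=\mathcal A_t\setminus\mathcal A_{t+1}$, (15) yields

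$$\frac12\le\alpha\sum_{i\in\mathcal D_t}a_t^i\le4\alpha\Big\|\sum_{i\in\mathcal D_t}Z_t^i\Pi_t^i\Psi_t\Big\|\le8\alpha\sqrt{|\mathcal D_t|}.$$

The sets $\mathcal D_1,\dots,\mathcal D_T$ are disjoint. Thus $m\ge T/(256\alpha^2)\ge TP^2/256>T^3$, a contradiction. □

### A.2 A technical lemma and the proof of Lemma 3

Fix $p_0\in[-3,P+5]$ and a point $w^0$ with $\|w^0\|\le4$. Let

$$\omega=e^{p_0}(w-w^0),\qquad\mathcal I=\{t:e^{p_0}\lambda_t\ge c_1/3\}.$$

Only equations in $\mathcal I$ are on at levels $q\le p_0+1$.

**Lemma 8** *Let $\|M_t'\|\le2$ for all $t$.*

*(a) For $j=1,2,3$, we have $\|D^j\Psi_t\|\le\eta\lambda_t^{-j}$. Moreover, the first three derivatives of $\omega\mapsto(e^{p_0}\lambda_ts_t(w;M'))_{t\in\mathcal I}$ are $\mathcal O(1)$.*

*(b) Let $\hat V(p,\omega,\zeta)$ be $V(p,w;M')$ with $r_t$ replaced by $r_t+e^{-p_0}\zeta_t$ for $t\in\mathcal I$. On $|p-p_0|\le1$, $\|\omega\|\le2$, $\|\zeta\|\le1$, its first and second derivatives are $\mathcal O(1)$. Its third derivatives are $\mathcal O(T)$, and they are $\mathcal O(1)$ if at least one differentiation is in $\zeta$.*

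*Proof* (a) By induction, $D^j\Phi_t=\mathcal O(\lambda_t^{-j})$. Hence $D^j\Psi_{t+1}=\mathcal O((R/\lambda_t)^j)=\mathcal O(T^{-5j})\lambda_{t+1}^{-j}$, which closes the induction.

Along a unit direction $y=(y_t)_t$, the $j$th derivative of component $t$ is at most $C(e^{p_0}\lambda_t)^{1-j}(\|y_t\|+\eta)$. Summing squares proves the second claim.

(b) Fix $q\le p_0+1$, and use the variables $e^qw$ and $e^{q-p_0}\zeta$. Derivatives of $S_q$ vanish unless $E_q=\mathcal O(1)$. For $q\ge2$ this follows from (5). For $q\le2$, no equation is on and $w$ is bounded.

The first part of $E_q$ is the squared norm of the vector with entries $\theta(e^q\lambda_t/c_1)e^q(r_t+e^{-p_0}\zeta_t)$. Where $E_q=\mathcal O(1)$, this vector has bounded derivatives up to order three, by (a) at level $q$. This includes derivatives in $q$: the factor $\theta$ varies for at most one $t$, and for that $t$ the remaining factor is bounded.

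The second part is a sum over separate blocks and does not involve $\zeta$. We have

$$(s-2/T)_+^2\le\beta(s)\le s_+^2,\qquad|\beta'(s)-2s_+|\le4/T,\qquad0\le\beta''\le2,\qquad|\beta'''|\le CT,$$

and $\beta$ vanishes below $1/T$. Where $E_q=\mathcal O(1)$, this part therefore has first and second derivatives $\mathcal O(1)$ and third derivatives $\mathcal O(T)$.

The chain rule gives the stated bounds for $S_q$. Returning to $(\omega,\zeta)$ multiplies each such derivative by a positive power of $e^{q-p_0}$, which is integrable over $q\le p_0+1$. A derivative in $p$ removes the integral. □

*Proof of Lemma 3* Put $b_t=(\|w_t\|-2\lambda_t)_+$ and $Q=\sum_t(r_t^2+Bb_t^2)$, with $r_t=r_t(w;M)$. We first show that

$$\|\nabla Q\|\ge c\sqrt Q. \tag{16}$$

Let $G_t$ be the gradient of the $t$th term with respect to $w_t$. If $\|w_t\|\ge3\lambda_t$, then $b_t\ge\lambda_t$, while $|r_t|$ and $\|\nabla_{w_t}r_t^2\|$ are $\mathcal O(\lambda_t)$. For a large constant $B$, this gives $\|G_t\|\ge c(|r_t|+b_t)$.

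If $\|w_t\|<3\lambda_t$, put $a=M_t\Psi_t$, so that $G_t=2r_ta+2Bb_tw_t/\|w_t\|$. The vector $y=w_t/\lambda_t-a/\|a\|^2$ satisfies $\|y\|\le5$ and $\langle a,y\rangle=r_t/\lambda_t$. When $b_t>0$, it also satisfies $\langle w_t/\|w_t\|,y\rangle\ge0.8$. Pairing $G_t$ with $y$ gives $Bb_t\le C\|G_t\|$, and then $|r_t|\le C\|G_t\|$.

By Lemma 8(a), the gradient of the $t$th term in the earlier blocks is $\mathcal O(\eta|r_t|)$. These contributions total $\mathcal O(\eta\sqrt{TQ})$, which proves (16).

An equation whose factor $\theta$ is below 1 has $e^q|r_t|\le Ce^q\lambda_t\le Cc_1$, and these bounds decrease geometrically in $t$. Together with the properties of $\beta$, this gives

$$0\le e^q\sqrt Q-\sqrt{E_q}\le Cc_1+o(1),\qquad\|e^{-q}\nabla E_q-e^q\nabla Q\|\le Cc_1+o(1). \tag{17}$$

Here $C$ does not depend on $c_1$. Fix $c_1$ small, and then fix a large constant $p_*$. We may assume $|\partial_pV|=|S_p|\le1/2$. There are three cases.

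*Case $p\le p_*$.* No equation is on, so each $S_q$ with $q\le p$ is nonincreasing along rays in $w$. Hence $\langle\nabla_wV,w\rangle\le-2\|w\|^2$. Also $S_p<1$ forces $1<E_p\le Be^{2p_*}\|w\|^2$. Thus $\|g\|\ge c$.

*Case $p_*<p\le P+1$.* Now $E_p\le2$, so $e^{2p}Q\le3$ by (17). Since $p_*$ is large, $S_q=1$ near $w$ for $q\le2$. If $2\le q\le p$ and $\theta'(E_q)\ne0$, then $e^{2q}Q\ge1$, and (16)–(17) give

$$\langle\nabla E_q,\nabla Q\rangle\ge ce^q\|\nabla Q\|.$$

So all levels contribute to $\langle g,\nabla Q\rangle$ with the same sign. Since $|\partial_qS_q|\le C$, we have $|S_q|\le3/4$, and hence $\theta'(E_q)\ge c$, on an interval $[p-c,p]$. It follows that $\|g\|\ge c-8e^{-p_*}\ge c/2$.

*Case $p>P+1$.* All factors $\theta(e^p\lambda_t/c_1)$ equal 1, and $E_p\le2$. Then $|s_t(w;M)-1|\le\sqrt2e^{-P}/\lambda_t\le\sqrt2/\Lambda\le\eta$ for every $t$. So $w$ is a solution, which is excluded. □

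### A.3 Proofs of Lemmas 4 and 5

*Proof of Lemma 4* The upper bounds follow from Lemma 8 and (8). The same results show that, for directions with $\dot u=0$,

$$|D(U-V)\dot z|\le CJ^{-4}\cdot J\sum_j\|u_j\|\cdot|\dot z|_z=o(1)|\dot z|_z. \tag{18}$$

Suppose $|DU|_z<J^{-6}$, and put $d_j=\|g-u_j\|$. The gradient of $U$ in $u_j$ is $J^{-4}(g-u_j)$. Since $\Sigma_0\succeq I$, we get $d_0\le J^{-2}$.

For $j\ge1$, the direction $\dot u_j=u_{j-1}-u_j$ has $\dot v_j=2v_{j-1}-v_j$, so its length is at most 3. Therefore

$$d_j^2=\langle g-u_j,g-u_{j-1}\rangle+\langle g-u_j,u_{j-1}-u_j\rangle\le\tfrac12d_j^2+\tfrac12d_{j-1}^2+3J^{-2}.$$

Summing gives $d_J=o(1)$.

The directions $\dot p=1$ and $\dot w=e^{-p}u_J$ each have length at most 1. By (18), $\partial_pV=o(1)$ and $\langle g,u_J\rangle=o(1)$. Since $g$ is bounded and $d_J=o(1)$, also $\|g\|=o(1)$. By Lemma 3, $w$ is a solution. □

*Proof of Lemma 5* Use the notation of Lemma 8 at $z_0=(p_0,w^0,u^0)$. With high probability, $\|Z_t\|\le2$ for all $t$. Put $M_t'=M_t\Pi_t$ and

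$$\zeta(\omega)=\big(e^{p_0}\lambda_t\langle Z_t\Pi_t\Psi_t,\tau_t\rangle\big)_{t\in\mathcal I}.$$

Then $V(p,w;Y)=\hat V(p,\omega,\zeta(\omega)/\alpha)$, and the first three derivatives of $\zeta$ are $\mathcal O(1)$.

(a) We claim that, on the chart, $\|\zeta/\alpha\|\le1$ and the first two derivatives of $\zeta/\alpha$ are $\lesssim1$. Assume $\mathcal I\neq\emptyset$, so that $e^{-p_0}\le\alpha$. Let $\mathcal L$ be the span of $u_0^0,\dots,u_J^0$. By (7)–(8), displacements in the chart decompose linearly as

$$\omega=a+\alpha b,\qquad a\in\mathcal L,\quad b\perp\mathcal L,\qquad\|a\|\le CJ|z-z_0|_{z_0},\quad\|b\|\le2|z-z_0|_{z_0}.$$

The matrix $Z_t$ is independent of $\Pi_t$. At a fixed $w$, the variable $\langle Z_t\Pi_t\Psi_t,\tau_t\rangle$ is therefore a conditionally centered Gaussian with variance at most $16/K_0$. The ball of radius 2 in $\mathcal L$ has an $\alpha^4$-net whose size is bounded in terms of $T$. So, with high probability, $\|\zeta\|\le C\alpha^4$ on that ball.

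Finite differences with step $\alpha^{4/3}$ now show that the first two derivatives of $\zeta$ along $\mathcal L$ are $\mathcal O(\alpha)$ on the unit ball of $\mathcal L$. Moving by $\alpha b$ changes these derivatives, and $\zeta$ itself, by $\mathcal O(\alpha\|b\|)$. Every derivative in $b$ carries a factor $\alpha$. This proves the claim.

By Lemma 8(b), the first two chart derivatives of $V(\cdot\,;Y)$ are $\lesssim1$. Moreover,

$$\langle g,u_j\rangle=e^{p_0-p}\big(\partial_\omega\hat V+\alpha^{-1}\partial_\zeta\hat V\,D\zeta\big)u_j .$$

Up to second derivatives, the first term is $\lesssim T$ and the second is $\lesssim1/\alpha\le2P$. This proves (a). For $Y=M$, take $M'=M$ and $\zeta=0$.

(b) Fix $w$. With high probability, $|\langle Z_t\Pi_t\Psi_t,\tau_t\rangle|\le\alpha\iota$ for all $t$. Let $t_*$ be the first $t$ with $|s_t(w;M)-1|>\eta/4$, or $t_*=T$ if there is none. Induction with Lemma 1 gives

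$$\|(I-\Pi_t)\Psi_t\|\le\iota,\qquad|s_t(w;Y)-s_t(w;M)|\le6\iota\qquad(t\le t_*).$$

Suppose some equation $t>t_*$ is on at level $q$. Then equation $t_*$ contributes at least $(c_1\Lambda\eta/5)^2>2$ to $E_q$ for both $Y$ and $M$, so both values of $S_q$ are $-1$. Otherwise, the two values of $\sqrt{E_q}$ differ by $\mathcal O(e^P\iota)$. Since $S_q$ is Lipschitz in $\sqrt{E_q}$,

$$|V(p_0,w;Y)-V(p_0,w;M)|\le CPe^P\iota. \tag{19}$$

Apply (19) at $w^0$ and at the points $w^0+se^{-p_0}u_j^0$, with $s=e^{-T^2}$. Each direction $e^{-p_0}u_j^0$ has length at most $1/\alpha$. Taylor's formula and the second-derivative bound from (a) show that the two values of $\langle g,u_j^0\rangle$ differ by $\lesssim Pe^P\iota/s+s/\alpha^2$. Since $P=\mathcal O(T\log T)$, (b) follows. □

### A.4 Proof of Lemma 6

*Proof* Let $b(s)=c_b\cos^4(\pi s/10)$ for $|s|\le5$, and $b(s)=0$ otherwise. This function is $C^3$. The sum $\sum_{\ell\in\mathbb Z}b(s-\ell)^2$ is constant, because it sums a trigonometric polynomial of degree four over ten equally spaced points. Choose $c_b$ so that the sum is 1.

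First define a map into a Hilbert space:

$$X(z)=\Big(\operatorname{sat}(p),\ w,\ \operatorname{sat}(v),\ \big(\varrho_1b(p-\ell)\phi(w,\Gamma_\ell)\big)_{\ell\in\mathbb Z},\ \big(\varrho_2\phi(v_j,\Sigma_j)\big)_{j=0}^J\Big).$$

Then $X(0)=0$, and $\|X\|^2=\nu=\mathcal O(J^3)$ on $\Omega$. Property (d) holds because the last two groups vanish in that region.

For (a), perturb each $v_i$ by $\Sigma_i^{1/2}y_i$. After conjugation by $\Sigma_j^{-1/2}$, the change in $\Sigma_j$ is

$$\sum_{i\le j}\big(a_ib_i^{\mathsf T}+b_ia_i^{\mathsf T}+b_ib_i^{\mathsf T}\big),\qquad a_i=\Sigma_j^{-1/2}v_i,\quad b_i=\Sigma_j^{-1/2}\Sigma_i^{1/2}y_i .$$

Here $\|a_i\|\le1$ and $\|b_i\|\le\|y_i\|$. On the chart, this quadratic polynomial has Frobenius norm $o(1)$ and derivatives $\mathcal O(\sqrt J)$. The same holds for $\Gamma_\ell$, since $e^{-2\ell}\alpha^2\Sigma_J\preceq\Gamma_\ell$. Also $\Gamma_\ell$ and $\Gamma_p$ are within constant factors when $|\ell-p|\le6$. Fact 3(b) therefore controls all Gaussian components. The remaining factors are controlled by (8) and $\|\dot v\|\le\sqrt{1+\|v\|^2}\,|\dot z|_z$.

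For (b), we treat the three variables separately. We use $\|a\phi-a'\phi'\|\ge\frac a2\|\phi-\phi'\|$, which holds for unit vectors and $a,a'\ge0$.

- If $\min(p,p')\le2$, the first coordinate controls $\min\{1,|p-p'|\}$. If $2<p<p'$, normalize the fourth group and compare the norms of its components at an integer $\ell\in[p'+1,p'+2)$. They differ by at least $c\min\{1,p'-p\}$, since $|b'|\ge c$ on $[1,3]$.
- If $p\le3$, then $\Gamma_p\succeq cI$, and the coordinate $w$ suffices. Otherwise apply Fact 3(a) at the integer $\ell$ nearest to $p$.
- If $\|v\|\le2$, use $\operatorname{sat}(v)$ and $\Sigma_j\succeq I$. Otherwise $\varrho_2\ge1$, and Fact 3(a) applies to each $v_j$.

Finally, project the last two groups onto a large finite-dimensional subspace. By compactness, the error and its first three derivatives can be made arbitrarily small, uniformly on all charts. Since $\Omega$ is convex, the error also has an arbitrarily small Lipschitz constant there. Hence (a)–(d) hold for the projected map. □

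### A.5 Proof of Lemma 7

*Proof* We first study the nearest-point map. Suppose the chart at $z_0$ lies in $\Omega$ and $\|x-X(z_0)\|\le4\delta$. By (8), the first condition holds on and near $\operatorname{supp}\chi$.

By Lemma 6(b), every nearest point satisfies $|z-z_0|_{z_0}\le J^C\delta$. On this small ball, the Hessian of $\frac12\|x-X(z)\|^2$ is

$$H=DX^{\mathsf T}DX-\langle x-X,D^2X\rangle\succeq J^{-C}I,$$

by Lemma 6(a)–(b), provided $C_1$ is large. So the nearest point is unique. The implicit function theorem shows that $z(\cdot)$ is $C^2$, with $Dz=H^{-1}DX^{\mathsf T}$ and first two derivatives $\lesssim1$. In the chart at $z(x)$,

$$\|Dz\,DX-I\|\le J^C\delta,\qquad Dz\,(x-X)=0,\qquad\nabla d^2=2(x-X), \tag{20}$$

where $C$ does not depend on $C_1$.

If $x\notin\mathcal T$, then $\nabla f=x$ and $\|x\|\ge2\delta$. Now let $x\in\mathcal T$ and $z=z(x)$.

*Case 1: $\chi(z)=1$.* Then $D\chi=0$, and we distinguish three ranges of $d$.

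If $d<\delta/4$, then $\psi_2=1$. The derivative of $f$ along $DX\dot z$ is $-DU(Dz\,DX\dot z)/P$. Lemma 4 and (20) give the claim.

If $\delta/4\le d\le\delta/\sqrt8$, differentiate along the unit normal $(x-X)/d$. Both $\psi_1$ and $\psi_2$ are nonincreasing in $d$, and $\|x\|^2/2+2+U/P\ge0$. So the derivative is at least $c/\delta-\|x\|\ge1$.

If $d>\delta/\sqrt8$, then $\psi_2=0$. When $p<1$ and $\|v\|<1$, Lemma 6(d) shows that the normal derivative is at least $d$. Otherwise, take $\dot p=1$ if $p\ge1$, and $\dot v=v$ if $p<1$ and $\|v\|\ge1$. These directions have length at most $\sqrt{J+1}$ and satisfy $D\nu\,\dot z\ge1/P$. By Lemma 6(c), the derivative of $f$ along $DX\dot z$ is $\langle X,DX\dot z\rangle\ge1/(4P)$.

*Case 2: $\chi(z)<1$.* Let $\dot z$ be the sum of the directions in all applicable rows below. At least one row applies.

| Condition | Direction | Reason $U$ decreases |
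|---|---|---|
| $p<-1$ | $\dot p=-1$ | $S_p=1$ |
| $p>P+2$ | $\dot p=1$ | $S_p=-1$ |
| $\lVert w\rVert>2,\ p\le2$ | $\dot w=w$ | $\langle\nabla_wV,w\rangle\le-8$ |
| $\lVert w\rVert>2,\ p>2$ | $\dot p=1,\ \dot w=J^{-2}\Gamma_pw/\lVert\Gamma_p^{1/2}w\rVert$ | $S_p=-1$ and (8) |
| $\lVert u\rVert>J$ | $\dot u=u$ | $\sum_j\langle g,u_j\rangle\le\lVert u\rVert^2/2$ |

Using (18) for the first four rows, we obtain

$$|\dot z|_z\lesssim1,\qquad DU\dot z\le-J^{-2}/2,\qquad D\nu\,\dot z\ge1/P .$$

Each factor of $\chi$ has the form $1-\theta(a(z))$. For every factor below 1, the table also gives $Da\,\dot z\gtrsim|Da|_z$. The other factors have zero derivative.

Put $\dot z'=Dz\,DX\dot z$. By (20) and Lemma 4, a large $C_1$ ensures $D\chi\,\dot z'\le0$ and $DU\dot z'\le-J^{-3}$. The derivative of $f$ along $DX\dot z$ equals

$$(1-\chi\psi_2)\langle X,DX\dot z\rangle-(D\chi\,\dot z')\Big[\psi_1+\psi_2\Big(\frac{\|x\|^2}2+2+\frac UP\Big)\Big]-\frac{\chi\psi_2}P\,DU\dot z' .$$

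This is at least $(1-\chi\psi_2)/(4P)+\chi\psi_2J^{-3}/P\ge J^{-3}/P$. Since $\|DX\dot z\|\lesssim1$, the claim follows. □

### A.6 Proof of Theorem 1

*Proof* We first make every sampled loss uniformly smooth. For a large constant $C_2$, let

$$\mathcal B_Y=\{x:|W(x;Y)|+\|\nabla W(x;Y)\|+\|\nabla^2W(x;Y)\|>J^{C_2}\}.$$

Apply Fact 2 to $a=\min\{\delta,\operatorname{dist}(\cdot,\mathcal B_Y)\}$ with $s=\delta/4$, and put $\Theta_Y=\theta(4a^s/\delta)$. This function vanishes within distance $\delta/4$ of $\mathcal B_Y$ and equals 1 at distance at least $\delta$. It is measurable in $Y$, since all the infima and suprema may be taken over countable dense sets.

Let $f_Y$ be the function $f(\cdot\,;Y)$ of (9) with $W$ replaced by $\Theta_YW$. For every $Y$, the difference $f_Y-\|x\|^2/2$ is supported in $\|x\|\le J^2$. It is bounded, Lipschitz and smooth with constants $\lesssim1$. The map $Y\mapsto f_Y$ does not depend on $M$.

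Next fix a good $M$ and a point $x$. Consider the points of $\mathcal T$ within distance $\delta$ of $x$ at which $\chi\psi_2\ne0$. By Lemma 6(b), their images under $z(\cdot)$ lie in one fixed chart. We center it at $z(x)$ if $x$ is one of these points.

Lemma 5 and the bounds on $z(\cdot)$ show that, with high probability, $\Theta_Y(x)=1$ and $|W(x;Y)-W(x;M)|\le e^{-T}$. Therefore $F:=\mathbb E[f_Y\mid M]$ satisfies

$$\sup_x|F(x)-f(x;M)|\lesssim e^{-T}.$$

Both functions are smooth with constants $\lesssim1$. An $L$-smooth function bounded by $A$ on $\mathbb R^n$ has gradient norm at most $2\sqrt{AL}$. Hence $\|\nabla F-\nabla f(\cdot\,;M)\|\lesssim e^{-T/2}$, and Lemma 7 also holds for $F$.

Outside radius $J^2$, replace $\|x\|^2/2$ by $J^2\|x\|-J^4/2$. This creates no small gradients. For a large constant $C_3$, the losses

$$h(x,Y):=J^{-C_3}f_Y(2J^2x)$$

then satisfy Assumption 3. Since $P=\mathcal O(T\log T)$, there is a constant $C_4$ such that

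$$\|\nabla h(x)\|\le\frac1{T\ln^{C_4}T}\quad\Longrightarrow\quad2J^2x\in\mathcal T\ \text{ and the $w$-component of $z(2J^2x)$ is a solution}. \tag{21}$$

Choose the largest integer $T$ with $T\ln^{C_4}T\le1/(2\epsilon)$. For a suitable $C$, condition (10) implies $m\le T^3$.

The map from $\hat x$ to $w$ in (21) does not depend on $M$. Extend it by $w=0$ where it is undefined. An estimator thus produces a randomized function $w$ of the samples $Y^1,\dots,Y^m$. By Lemma 2 and Fact 1, with probability at least $1-2e^{-T}$, the parameter $M$ is good and $w$ is not a solution. Averaging over $M$ gives a fixed good $M$ for which (11) holds with probability at least $0.9$.

On the unit ball, $\operatorname{gap}(x)=\|\nabla h(x)\|+\langle\nabla h(x),x\rangle$. For $\|x\|\le1/2$, this is at least $\|\nabla h(x)\|/2$. For $\|x\|>1/2$, the gradient is a positive multiple of $x$, so the same bound holds. □

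### A.7 Proof of Theorem 2

*Proof* Let $\tilde g_k$ follow the averaged recursion of Algorithm 1 at the same iterates, with exact sample gradients. Each finite-difference error is at most $\sqrt n\rho$, so $\|\bar g_k-\tilde g_k\|\le2\sqrt n\rho/\gamma$. By Assumption 3,

$$\|\nabla h_i(x_k,\xi)-(1-\gamma)\nabla h_i(x_{k-1},\xi)\|\le3\gamma .$$

Put $\sigma_k^2=\mathbb E\|\tilde g_k-\nabla h(x_k)\|^2$. Independence of the samples gives $\sigma_1\le1$ and $\sigma_k^2\le(1-\gamma)^2\sigma_{k-1}^2+9\gamma^2/N$. Hence $\sigma_k\le(1-\gamma)^{k-1}+3\sqrt{\gamma/N}$.

Smoothness and the optimality of $y_k$ give

$$h(x_{k+1})\le h(x_k)-\gamma\operatorname{gap}(x_k)+2\gamma\|\bar g_k-\nabla h(x_k)\|+2\gamma^2 .$$

The function $h$ varies by at most 2 on $\mathcal X$. Summing over $k$ yields

$$\mathbb E\operatorname{gap}(\hat x)\le\frac4{\gamma K}+2\gamma+6\sqrt{\frac\gamma N}+\frac{4\sqrt n\rho}\gamma .$$

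By (12), each term is at most $\epsilon/4$, and (13) holds. □
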